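# TAIL PROBABILITIES OF THE EMPIRICAL PROCESS UNDER ASSOCIATION: SHARP RANGES FOR TRUE AND ESTIMATED COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a strictly stationary associated sequence of uniform variables with covariances $O(k^{-r})$, $r>3/2$. The p-values of its Cramér–von Mises statistic are computed from the eigenvalues of the limit covariance operator. We find, up to factors $n^{\varepsilon}$, the smallest level at which the resulting test is guaranteed to have vanishing relative size error. With the true eigenvalues this level is $n^{-\min\{(r-1)/2,\ r-4/3\}}$. With eigenvalues estimated from blocks of length $n^\gamma$, $1/2\le\gamma<1$, it is $n^{-\min\{1/3+(r-5/3)\gamma,\ r-4/3\}}$. Thus, for $r>5/3$ and $\gamma>1/2$, the estimated eigenvalues are reliable further into the tail than the true ones. As $\gamma\to1$ the exponent tends to $r-4/3$. No test that detects alternatives at distance $n^{-1/2+a}$, for every $a>0$, improves this exponent uniformly over the class. For $r>2$ we prove the corresponding results for all $L^p$ statistics, $2\le p\le\infty$, including that of Kolmogorov–Smirnov.

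**Keywords:** association, empirical process, eigenvalue estimation, moderate deviations, self-normalization.

**AMS Subject Classification:** 60F10, 62G10, 62G20, 62G30.

## 1. Introduction

Let $U_n$, $n\ge1$, be a stationary sequence of uniform variables on $[0,1]$. Under weak dependence, its empirical process is approximated by a centered Gaussian process $Z$ with covariance

$$\Gamma(s,t)=s\wedge t-st+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big),\qquad \varphi_k(s,t)=\mathrm P(U_1\le s,U_{k+1}\le t)-st. \tag{1.1}$$

The limit law of the Cramér–von Mises statistic is then a weighted sum of $\chi^2_1$ variables, the weights being the eigenvalues of $\Gamma$. For associated sequences, Henriques and Oliveira [12] (see also [13]) proved strong consistency, with rates, of estimators of $\Gamma$ and of these eigenvalues. The conditions of [12] allow geometrically decreasing covariances, but not polynomially decreasing ones.

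The motivation given in [12] is the evaluation of tail probabilities. Consistency does not settle that question, because a small probability must be approximated with small *relative* error. This matters, for instance, when many tests are carried out together (Fan, Hall and Yao [10]). In this article we determine how far into the tail such an approximation holds.

Suppose the sequence is associated and $\mathrm{Cov}(U_1,U_{k+1})\le Ak^{-r}$. Say that a method of computing p-values has exponent $\beta$ if two things hold. For every $\varepsilon>0$, the ratio of true to nominal level tends to one at all levels between $n^{-\beta+\varepsilon}$ and $1/2$, uniformly over these sequences. For every $v>\beta$, the ratio at level $n^{-v}$ tends to infinity for one of them. We obtain the following exponents.

| Covariance used | Cramér–von Mises, $r>3/2$ | Kolmogorov–Smirnov, $r>2$ |
|---|---|---|
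| true, or estimated with blocks $n^\gamma$, $0<\gamma\le\frac12$ | $\min\{\frac{r-1}2,\ r-\frac43\}$ | $\min\{\frac{r-1}2,\ r-2\}$ |
| estimated with blocks $n^\gamma$, $\frac12<\gamma<1$ | $\min\{\frac13+(r-\frac53)\gamma,\ r-\frac43\}$ | $\min\{1+(r-3)\gamma,\ r-2\}$ |

These statements are Theorems 5.3, 5.4 and 6.1. The limiting exponents $r-4/3$ and $r-2$ are reached by block lengths that do not depend on $r$ (Corollary 5.5). They cannot be exceeded by any test that detects alternatives at distance $n^{-1/2+a}$ for every $a>0$ (Theorem 6.2).

The gain from estimation has a simple cause. The covariance bound permits rare stretches of time during which the marginal law is distorted, and one such stretch can make the statistic very large. If the stretch is no longer than a block, it also inflates the estimated covariance, and the p-value is corrected.

That self-normalization widens the zone of Gaussian approximation is well known for independent real variables with few moments (Jing, Shao and Wang [15]). The closest earlier work is that of Chen, Shao, Wu and Xu [6], who proved this for real block sums whose dependence decays at a geometric or stretched exponential rate. Further results for real sums are in [11, 16, 18, 19]. Chen and Wu [5] found polynomial terms in tail inequalities for empirical processes of linear time series. Here the summands are bounded and function valued, so the heavy tails come from dependence alone. No mixing condition or causal representation is assumed. We also do not use the invariance principle of Louhichi [17], which requires $r>4$.

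Sections 2 and 3 contain the definitions and auxiliary results, and Section 4 the deviation inequalities. The approximations are proved in Section 5 and shown to be optimal in Section 6. Section 7 restates the results for eigenvalues.

## 2. Definitions and assumptions

A sequence is associated [9] if any two bounded coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance. Fix $A>0$, $r$ and $p$. We assume:

**(A1)** $U_n$, $n\ge1$, is strictly stationary and associated, each $U_n$ is uniform on $[0,1]$, and $\mathrm{Cov}(U_1,U_{k+1})\le Ak^{-r}$ for $k\ge1$.

**(A2)** Either $p=2$ and $r>3/2$, or $2\le p\le\infty$ and $r>2$.

Write $U_I=(U_i)_{i\in I}$. Distances and Lipschitz constants on $[0,1]^I$ refer to $|u|_1=\sum|u_i|$. For disjoint finite sets $I,J$, Theorem 1.5.3 in Bulinski and Shashkin [3] gives

$$|\mathrm{Cov}(f(U_I),h(U_J))|\le \mathrm{Lip}(f)\mathrm{Lip}(h)\sum_{i\in I,j\in J}\mathrm{Cov}(U_i,U_j)\le C\,\mathrm{Lip}(f)\mathrm{Lip}(h)\,|I|\,\mathrm{dist}(I,J)^{1-r}. \tag{2.1}$$

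The first inequality holds for any square integrable associated family. So if $X_n$ is stationary and associated, with covariances $O(k^{-r})$ and a distribution function $F$ with bounded density, then $U_n=F(X_n)$ satisfies (A1) for some $A$.

Let $\|\cdot\|$ be the norm of $L^p[0,1]$, and put

$$S_I(t)=\sum_{i\in I}\big(1_{\{U_i\le t\}}-t\big),\qquad S_n=S_{\{1,\dots,n\}},\qquad M_n=\|S_n\|/\sqrt n .$$

For $p=2$, $M_n^2$ is the Cramér–von Mises statistic. For $p=\infty$, $M_n$ is the Kolmogorov–Smirnov statistic.

Given $\gamma\in(0,1)$, let $q=\lfloor n^\gamma\rfloor$, and divide $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_N$ with lengths in $[q,2q)$. We use the block estimator, of the type introduced by Carlstein [4],

$$\widehat\Gamma_n(s,t)=\frac1n\sum_{l=1}^N\overline S_l(s)\overline S_l(t),\qquad \overline S_l=S_{B_l}-\frac{|B_l|}{n}S_n. \tag{2.2}$$

The estimator in [12] sums over pairs of observations at lag at most $q$, whereas (2.2) sums over pairs in a common block. This makes it nonnegative definite. Our results concern (2.2) only.

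Let $g_1,g_2,\dots$ be independent standard normal variables, independent of the sample, and let $\mathrm P^*$ denote probability given the sample. The process $\widehat Z_n=n^{-1/2}\sum_l g_l\overline S_l$ has conditional covariance $\widehat\Gamma_n$. Define

$$T(t)=\mathrm P(\|Z\|\ge t),\qquad \widehat T_n(t)=\mathrm P^*(\|\widehat Z_n\|\ge t),\qquad \pi_n=T(M_n),\qquad \widehat\pi_n=\widehat T_n(M_n).$$

Thus $\pi_n$ and $\widehat\pi_n$ are the p-values based on the true and on the estimated covariance.

Finally, let $\nu=4p/(p+1)$, with $\nu=4$ if $p=\infty$, and

$$b(\theta)=\frac\nu2-1+(r+1-\nu)\theta,\qquad \beta(\gamma)=\min\big\{b(\gamma\vee\tfrac12),\,b(1)\big\}, \tag{2.3}$$

$$\beta_0=\beta(\tfrac12)=\min\Big\{\frac{r-1}2,\ r-\frac\nu2\Big\},\qquad \beta_1=b(1)=r-\frac\nu2 .$$

By (A2), $8/3\le\nu\le4$ and $0<\beta_0\le\beta(\gamma)\le\beta_1<r$.

Constants, $o(1)$ terms and the meaning of "$n$ large" may depend on $r,A,p,\gamma$ and on fixed auxiliary parameters. In Sections 3 to 5 they never depend on the law of the sequence.

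## 3. Notation and preliminary results

Functions on $[0,1]$ are extended by zero to the real line. For a centered Gaussian element $X$, let $\sigma(X)$ be the supremum of the standard deviations of $\int Xh$, over $h$ in the unit ball of the conjugate space $L^{p'}$. We use standard facts on Gaussian measures from [2], in particular the concentration inequality

$$\mathrm P\big(\|X\|>\mathbb E\|X\|+t\sigma(X)\big)\le e^{-t^2/2},\qquad t\ge0. \tag{3.1}$$

An estimate for $\sup\varphi_k$ of the kind used in the next proof is due to Demichev [7]. We give the argument because we also need the integral along the diagonal.

**Lemma 3.1.** *There is $\kappa=\kappa(r)\in(0,1)$ such that, for every interval of indices $I$ and every real $u$,*

$$\int\mathbb E\big(S_I(t+u)-S_I(t)\big)^2dt\le C|I||u|^\kappa .$$

*If $r>2$, the same bound holds with $\sup_t$ in place of the integral.*

**Proof:** The function $\varphi_k$ is nonnegative and has integral $\mathrm{Cov}(U_1,U_{k+1})\le Ak^{-r}$. Let $0\le a<a'$ and $h>0$. The indicators of $\{s+a<U_1\le s+a'\}$ and $\{t-h<U_{k+1}\le t\}$ have covariance at least $-a'h$. Hence

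$$\varphi_k(s+a,t)\le\varphi_k(s+a',t)+\varphi_k(s+a,t-h)+a'h .$$

Take $v=2^{-J}$, $a_j=\theta2^jv$ and $h_j=\theta'2^{-j}$, with $\theta,\theta'\in[1,2]$. Use the inequality with $(a,a',h)=(0,a_0,1)$, and then with $(a_j,a_{j+1},h_j)$ for $0\le j<J$. For $s,t\in[0,1]$ this gives

$$\varphi_k(s,t)\le\sum_{j<J}\varphi_k(s+a_j,t-h_j)+8(J+1)v .$$

Average over $\theta,\theta'$. Each summand becomes the mean of $\varphi_k$ over a rectangle of area $v$, so it is at most $Ak^{-r}/v$. If we put $s=t$ and integrate in $t$, it contributes at most $Ak^{-r}/\sqrt v$, because the shorter side of the rectangle is at most $\sqrt v$. Choosing $v\asymp k^{-r/2}$ and $v\asymp k^{-2r/3}$ respectively, we find

$$\sup\varphi_k\le Ck^{-r/2}\ln(k+1),\qquad\int\varphi_k(t,t)\,dt\le Ck^{-2r/3}\ln(k+1).$$

For $u>0$, the lag $k$ covariance of the indicators of $(t,t+u]$ is at most $\varphi_k(t,t)+\varphi_k(t+u,t+u)$. It is also at most the length of $(t,t+u]\cap[0,1]$. Both claims now follow from $\sum_k\min(u,k^{-a})\le Cu^{1-1/a}$, valid for $a>1$. ∎

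In particular $\mathbb E\|S_I\|_2^2\le C|I|$. The kernel $\Gamma$ is the increasing limit of $n^{-1}\mathbb E S_n(s)S_n(t)$, so it defines a nonnegative trace class operator and $Z$ exists in $L^2$. By Fatou's lemma, $Z$ satisfies the bounds of Lemma 3.1 with $|I|$ replaced by $1$. For $r>2$, Dudley's entropy bound then gives a continuous version with $\mathbb E\sup_{|s-t|\le\tau}|Z(s)-Z(t)|^2\le C\tau^{\kappa/2}$. Since $r>3/2$, we also have

$$\iint\big|\mathbb ES_I(s)S_I(t)-|I|\,\Gamma(s,t)\big|\,ds\,dt\le2A\sum_k\min(k,|I|)k^{-r}\le C|I|^{1/2}. \tag{3.2}$$

For an integer $d\ge2$ and $1\le j<d$, define

$$e_j(t)=(1-|dt-j|)_+,\qquad [f]_j=d\int fe_j,\qquad \Pi f=\sum_j[f]_je_j,\qquad Qf=f-\Pi f .$$

Then $|[f]_j|\le d\|f\|_1$, and $\Pi f$ has Lipschitz constant at most $2d\|f\|_\infty$. The kernel of $\Pi$ is symmetric and nonnegative, with row integrals at most one, so $\Pi$ is a contraction of every $L^p$, including $L^1$. Moreover,

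$$|Qf(t)|\le2d\int_{|u|\le2/d}|f(t+u)-f(t)|\,du, \tag{3.3}$$

where near the endpoints we use that $f$ vanishes outside $[0,1]$. Consequently

$$\mathbb E\|Z\|^2\le C,\qquad \mathbb E\|QZ\|^2\le Cd^{-\kappa/2}. \tag{3.4}$$

Let $\mathcal S_\ell$ be the set of functions $f$ vanishing outside $[0,1]$ for which $f(t)+\ell t$ is nondecreasing on the line. Such functions satisfy $\|f\|_\infty\le\ell$, and $S_I\in\mathcal S_{|I|}$. Changing $U_I$ from $u$ to $u'$ changes $S_I$ by at most $|u-u'|_1$ in $L^1$. Put

$$D_z(\ell)=\ell\,(z/\ell)^{\nu/2},$$

which increases in $z$ and decreases in $\ell$. The next lemma is the source of the exponent $\nu$.

**Lemma 3.2.** *If $f,f'\in\mathcal S_\ell$, $\|f\|\le z$ and $\|f-f'\|_1\le D_z(\ell)$, then $\|f'\|\le7z$.*

**Proof:** Let $w=(z/\ell)^{\nu/4}$, so that $z=\ell w^{1+1/p}$ and $D_z(\ell)=\ell w^2$. On one side of any point, $|f|$ decreases with slope at most $\ell$. For $p<\infty$ this gives $\|f\|^p\ge\|f\|_\infty^{p+1}/((p+1)\ell)$. Thus $\|f\|_\infty\le2\ell w$ in all cases. Next,

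$$f'(t)\le\frac1w\int_t^{t+w}f'+\frac{\ell w}2\le\sup_{[t,t+w]}f+\frac32\ell w, \tag{3.5}$$

and there is a symmetric lower bound using $[t-w,t]$. So $\|f-f'\|_\infty\le6\ell w$, and $\|f-f'\|\le(\ell w^2)^{1/p}(6\ell w)^{1-1/p}\le6z$. ∎

**Lemma 3.3.** *The function $T$ is continuous and strictly decreasing on $(0,\infty)$, $T(1/8)>0.6$, and $1/12\le\sigma(Z)^2\le C$. Fix $t_0,\zeta>0$. Uniformly for $t\ge t_0$ and $|t'-t|\le Cn^{-\zeta}$,*

$$T(t')=(1+o(1))T(t)+O(n^{-r}).$$

**Proof:** Let $\Psi$ be the standard normal distribution function and $\psi(t)=\Psi^{-1}(\mathrm P(\|Z\|\le t))$. Ehrhard's inequality [8], applied to centered balls, says that $\psi$ is concave.

We have $\|Z\|\ge|\int Z|$ and $\mathrm{Var}\int Z=\iint\Gamma\ge1/12$. Together with (3.4), this gives the numerical claims and $\psi(t)\le4t$.

By (3.4), a bounded number of balls of radius $t_0/4$ carry probability at least $1/2$. By Anderson's inequality, the centered ball of that radius has at least the probability of each of them. Hence $\psi(t_0/4)\ge-C$.

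So $\psi$ is finite, concave and unbounded, hence continuous and strictly increasing, and it is $C$-Lipschitz on $[t_0/2,\infty)$. Therefore $|\ln T(t')-\ln T(t)|\le C(1+t)|t'-t|$. This proves the last claim for $t\le\ln n$. For larger $t$, both probabilities are $O(n^{-r})$ by (3.1). ∎

**Lemma 3.4.** *Let $v_1,\dots,v_N$ be piecewise linear functions, possibly with jumps, with at most $2n$ breakpoints in all. For $n\ge2$ and $t\ge0$,*

$$\mathrm P\Big(\Big\|\sum g_lv_l\Big\|>\big(C\sqrt{\ln n}+t\big)\Big(\sum\|v_l\|^2\Big)^{1/2}\Big)\le e^{-t^2/2}.$$

**Proof:** For $p<\infty$, Minkowski's inequality in $L^{p/2}$ gives $\mathbb E\|\sum g_lv_l\|\le C(\sum\|v_l\|^2)^{1/2}$. For $p=\infty$, the norm is the maximum of $O(n)$ Gaussian variables with variances at most $\sum\|v_l\|^2$. Now apply (3.1). ∎

## 4. Deviation inequalities

Our main tool turns a probability bound of any polynomial order into one of the correct order. As in the inequality of Hoffmann-Jørgensen [14], the idea is that a large sum forces several separated pieces to be large.

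Let $J$ be an interval of at most $n$ indices, divided into consecutive *atoms* with lengths in $[m,2m)$. A *segment* is a nonempty union of consecutive atoms. For each segment $I$, let $\Phi_I$ be a nonnegative measurable function of $U_I$. For $0<x\le n$ and $m\le\ell_0\le n$, put

$$\Phi_I^x=\sup\{\Phi_I(u):|u-U_I|_1<D_x(|I|)\},\qquad R(x,\ell_0)=nx^{-\nu}\max\{\ell_0^{\nu-1-r},\,n^{\nu-1-r}\}.$$

**Lemma 4.1.** *Fix $\zeta,\varepsilon>0$. Suppose that $z>0$ and $\mathrm P(\Phi_I^x>z)\le n^{-\zeta}$ for every segment with $|I|\ge\ell_0$.*

*a) Assume that $\Phi_{I\cup I'}\le\Phi_I+\Phi_{I'}$ for adjacent segments, and that $\Phi_I\le z$ whenever $I$ is an atom or $|I|<\ell_0$. Then*

$$\mathrm P(\Phi_J>n^\varepsilon z)\le Cn^\varepsilon R(x,\ell_0).$$

*b) Assume instead that $\ell_0=m$ and that $\Phi_I$ is the maximum of $\Phi$ over the atoms of $I$. Then there is a constant $k_0$ such that the probability that more than $k_0$ atoms have $\Phi>z$ is at most $Cn^\varepsilon R(x,m)$.*

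**Proof:** Let $k=\lceil(r+1)/\zeta\rceil+1$ and $H=\lceil n^{\varepsilon/(2k)}\rceil$. Form a tree whose nodes of level $j$ are the successive runs of $H^j$ atoms, the last run possibly shorter. Its depth is at most $j_*=\lceil2k/\varepsilon\rceil$. Call a node $I$ bad if $\Phi_I>z$. A bad node has length at least $\ell_0$.

Take $k$ pairwise nonadjacent nodes of level $j$, with a common parent and lengths at least $\ell_0$. Put $\ell=mH^j$. Their lengths are at most $2\ell$ and their mutual distances at least $\ell$, so $\ell_0/2\le\ell\le n$. For each of them define

$$h_I=\Big(1-\frac{\mathrm{dist}(U_I,\{\Phi_I>z\})}{D_x(|I|)}\Big)_+ .$$

This function equals $1$ when $I$ is bad, has mean at most $n^{-\zeta}$, and has Lipschitz constant at most $1/D_x(2\ell)$. Applying (2.1) $k-1$ times to the product of the $h_I$, we see that all $k$ nodes are bad with probability at most

$$n^{-\zeta k}+C\ell^{2-r}D_x(2\ell)^{-2}\le n^{-r-1}+C\ell^{\nu-r}x^{-\nu}.$$

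There are at most $2(n/\ell)H^k$ such choices at level $j$, and $n^{-r}\le R(x,\ell_0)$. So, outside an event of probability $Cn^\varepsilon R(x,\ell_0)$, no node has more than $2k$ bad children.

In case a), the maximum of $\Phi$ at any level is then at most $Hz$ plus $2k$ times the maximum at the preceding level. Hence $\Phi_J\le(2k+1)^{j_*}Hz\le n^\varepsilon z$ for large $n$. In case b), every ancestor of a bad atom is bad, so there are at most $(2k)^{j_*}$ bad atoms. ∎

Repeated use of this lemma takes us from pointwise to uniform bounds.

**Lemma 4.2.** *Let $r>2$. There is $c_1=c_1(r)>0$ such that, for every $\varepsilon>0$, every interval $I$ with $|I|\le n$ and every $\tau\in[n^{-c_1},1]$,*

$$\mathrm P\Big(\sup_{|s-t|\le\tau}|S_I(t)-S_I(s)|>n^{1/2+\varepsilon}\tau^{\kappa/2}\Big)\le Cn^{-c_1}.$$

**Proof:** We use Lemma 4.1 with $\nu=4$, $m=1$ and $x=\ell_0=n^{1/2-c_1}$. As $r>2$, we may choose $c_1\le1/4$ so that $R(x,x)\le n^{-3c_1}$. Assume $\varepsilon<c_1$, and put $\zeta=\varepsilon/4$ and $z=n^{1/2+\zeta}\tau^{\kappa/2}\ge x$. Since $|I|(x/|I|)^\kappa\le n\tau^\kappa$, Lemma 3.1 gives

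$$\mathrm P(|S_I(t)-S_I(s)|>z)\le Cn^{-2\zeta}\quad\text{if }|t-s|\le\max(\tau,x/|I|). \tag{4.1}$$

Write $\omega(I,E)$ for the oscillation of $S_I$ on a closed interval $E$. If $E=[s,t]$ has length at most $x/|I|$, monotonicity gives

$$\omega(I,E)\le|S_I(t)-S_I(s)|+2x. \tag{4.2}$$

Let $\tau_j=\min(\tau,n^{j\zeta/2}x/n)$ and $z_j=3z(13n^{\zeta^2/2})^j$. We show by induction that

$$\mathrm P(\omega(I,E)>z_j)\le Cn^{-2\zeta}\quad\text{for all }|I|\le n,\ |E|\le\tau_j, \tag{4.3}$$

with the better bound $Cn^{-2c_1}$ when $j\ge1$. For $j=0$ this follows from (4.1) and (4.2).

Let $|E|\le\tau_{j+1}$, and cut $E$ into at most $\lceil n^{\zeta/2}\rceil$ pieces of length at most $\tau_j$. Apply (4.3) to the pieces, and (4.1) to the increments from the left end of $E$ to their left ends. Then $\omega(I,E)\le4z_j$ outside an event of probability $Cn^{-3\zeta/2}$. By (4.1) and (4.2), enlarging $E$ by $x/|I|$ on each side adds at most $6z$ to the oscillation, outside an event of probability $Cn^{-2\zeta}$. For $\Phi_I=\omega(I,E)$, inequality (3.5) with $w=x/|I|$ therefore yields

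$$\mathrm P(\Phi_I^x>13z_j)\le n^{-\zeta}$$

for large $n$. The functional $\Phi$ is subadditive and $\Phi_I\le|I|$. Lemma 4.1 a), with $\zeta^2/2$ in place of $\varepsilon$, completes the induction.

For $j=\lceil2/\zeta\rceil$ we have $\tau_j=\tau$ and $z_j\le Cn^{1/2+3\zeta}\tau^{\kappa/2}$. It remains to cover $[0,1]$ by $\lceil1/\tau\rceil$ intervals of length $\tau$. ∎

**Theorem 4.3.** *There is $c=c(r)>0$ such that, for every $\varepsilon>0$,*

$$\mathbb E\|S_n\|^{9/4}\le Cn^{9/8+\varepsilon},\qquad\text{and}\qquad \mathbb E\|QS_n\|^2\le Cn^{1+\varepsilon}d^{-\kappa}\quad\text{if }2\le d\le n^c .$$

**Proof:** Use Chebyshev's inequality if $p=2$, and Lemma 4.2 with $\tau=1$ otherwise. For some $\zeta>0$, large $n$ and all $|I|\le n$, we get $\mathrm P(\|S_I\|>n^{1/2+\varepsilon})\le n^{-\zeta}$.

Let $n^{1/2+\varepsilon}\le x\le n$. By Lemma 3.2, Lemma 4.1 a) applies to $\Phi_I=\|S_I\|$ with $m=1$, $\ell_0=x$ and $z=7x$. Hence

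$$\mathrm P(\|S_n\|>7n^\varepsilon x)\le Cn^\varepsilon\big(nx^{-1-r}+n^{\nu-r}x^{-\nu}\big)\le Cn^\varepsilon(x/\sqrt n)^{-5/2},$$

because $r>3/2$, $r>\nu/2$ and $\nu>5/2$. As $\|S_n\|\le n$ and $\varepsilon$ is arbitrary, integration gives the first bound.

For $p=2$, the second bound follows from (3.3) and Lemma 3.1. For $r>2$, use (3.3) and Lemma 4.2 with $\tau=2/d$. By Hölder's inequality and the first bound, the event excluded there contributes at most $Cn^{1+\varepsilon-c_1/9}$. So $c=c_1/9$ will do. ∎

We now truncate the block sums. Until the end of Section 5, $\eta>0$ is fixed and sufficiently small in terms of $r,p,\gamma$, and $n$ is large. The atoms are the blocks $B_l$, and

$$d=\lfloor n^{\eta^3}\rfloor,\qquad y=n^{1/2-2\eta},\qquad x=\frac y{7d},\qquad \ell_0=\max(q,y).$$

In particular $2q\le y^2$. We write $O(\rho_n)$ for a quantity bounded by $Cn^{-\beta(\gamma)+C_0\eta}$, where $C_0$ may change from line to line but **does not depend on $\eta$**. By (2.3), $R(x,\ell_0)=O(\rho_n)$.

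Call $B_l$ *exceptional* if $\|S_{B_l}\|>y$, and let $\mathcal E$ be the event that some block is exceptional. With $c_2=(1-\gamma)/10$, Theorem 4.3 and Markov's inequality give

$$\mathrm P\Big(\max_l\|S_{B_l}\|>y/7\Big)\le n^{-c_2},\qquad \mathbb E\big(\|S_{B_l}\|^2\,1_{\{\|S_{B_l}\|>y\}}\big)\le qn^{-c_2}. \tag{4.4}$$

Define

$$\chi_l=\Big(1-\frac{\mathrm{dist}(U_{B_l},\{\|S_{B_l}\|\le y\})}{D_y(2q)}\Big)_+,\qquad V_l=\chi_lS_{B_l},\qquad V_I=\sum_{B_l\subset I}V_l,\qquad V=\sum_{l=1}^NV_l .$$

Thus $V_l=S_{B_l}$ unless $B_l$ is exceptional. By Lemma 3.2, $\|S_{B_l}\|\le7y$ whenever $\chi_l>0$. Put $\Lambda=1+7y/D_y(2q)$. From $y\ge\sqrt q$, $D_x(q)\le D_y(2q)$ and $D_x(y)\le y$ we obtain

$$\Lambda^2\le Cq^{\nu/2-1},\qquad \Lambda D_x(\ell)\le8y\quad\text{for }\ell\ge\ell_0. \tag{4.5}$$

**Lemma 4.4.** *Let $I$ be a segment, and let $V_I,V_I'$ be computed at $u,u'\in[0,1]^I$. Then $\|V_I-V_I'\|_1\le\Lambda|u-u'|_1$. If $|u-u'|_1=\theta D_x(|I|)$ with $\theta\le1$, then*

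$$\|V_I'\|\le7\|V_I\|+C\theta^{2/\nu}y,\qquad \|QV_I'\|\le7\|QV_I\|+C\theta^{2/\nu}y .$$

**Proof:** Primes denote evaluation at $u'$. Let $f=\sum(\chi_l\wedge\chi_l')S_{B_l}$ and $f'=\sum(\chi_l\wedge\chi_l')S_{B_l}'$, the sums being over the blocks of $I$. Then $f,f'\in\mathcal S_{|I|}$, $\|f-f'\|_1\le|u-u'|_1$, and

$$\|V_I-f\|+\|V_I'-f'\|\le7y\sum|\chi_l-\chi_l'|\le\frac{7y\,|u-u'|_1}{D_y(2q)}.$$

This proves the first claim. In the second situation the right side is at most $7\theta y$. The bound for $\|V_I'\|$ then follows from Lemma 3.2 with $z=\|f\|+\theta^{2/\nu}y$. The same argument applies to $Qf$ and $Qf'$, since they belong to $\mathcal S_{3d|I|}$ and

$$\|Qf-Qf'\|_1\le2\theta D_x(|I|)\le\theta D_y(3d|I|).\qquad∎$$

Write $\Gamma_{ij}=\mathbb E[Z]_i[Z]_j$.

**Theorem 4.5.** *a) For each segment $J$,*

$$\mathrm P\big(\|V_J\|>n^{\eta/20}(|J|^{1/2}+y)\big)=O(\rho_n).$$

*b) There is a constant $k_0$ such that, outside an event of probability $O(\rho_n)$, at most $k_0$ blocks are exceptional and*

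$$\|QV\|^2\le nd^{-\kappa/2},\qquad\sum_l\|QV_l\|^2\le nd^{-\kappa/2}, \tag{4.6}$$

$$\max_{i,j}\Big|\frac1n\sum_l[V_l]_i[V_l]_j-\Gamma_{ij}\Big|\le n^{-\eta/2}. \tag{4.7}$$

**Proof:** Each claim is an application of Lemma 4.1 with a sufficiently small $\varepsilon\le\eta$. Note that a segment shorter than $\ell_0$ is shorter than $y$.

For a), take $\Phi_I=\|V_I\|$ and $z=n^{\eta/40}(|J|^{1/2}+y)$. For (4.6), take $z=\sqrt n\,d^{-\kappa/3}$ and

$$\Phi_I=\|QV_I\|\qquad\text{or}\qquad\Phi_I=\Big(\sum_{B_l\subset I}\|QV_l\|^2\Big)^{1/2}.$$

All three functionals are subadditive, and are at most $14y=o(z)$ on atoms and on segments shorter than $y$. By Lemma 4.4 they satisfy $\Phi_I^x\le7\Phi_I+Cy$. For the third one, apply that lemma to each block: the parameters $\theta_l$ have sum at most one, so $\sum\theta_l^{4/\nu}\le1$. Outside $\mathcal E$ we have $V_l=S_{B_l}$ for all $l$. So (4.4), Theorem 4.3 and Markov's inequality give $\mathrm P(\Phi_I>z/8)\le n^{-\zeta}$ for some $\zeta>0$. Lemma 4.1 a) now yields a) and (4.6).

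If $2q\le y$, no block is exceptional. Otherwise $R(x,q)=O(\rho_n)$, and we apply Lemma 4.1 b) to $\Phi_I=\max_{B_l\subset I}\|S_{B_l}\|$ with $z=y$. Its hypothesis follows from (4.4) and Lemma 3.2.

For (4.7), fix $i,j$ and put $W_l=[V_l]_i[V_l]_j$. Then $\mathbb EW_l^2\le Cd^4y^2q$ and $\mathrm{Lip}(W_l)\le14d^2y\Lambda$. Use the Cauchy–Schwarz inequality for equal or adjacent blocks, and (2.1) for the others. By (4.5) and $r>\nu/2$,

$$\mathrm{Var}\sum_{B_l\subset I}W_l\le Cd^4y^2n\,(1+\Lambda^2q^{1-r})\le Cd^4n^{2-4\eta}.$$

Take $\Phi_I=|\sum_{B_l\subset I}(W_l-\mathbb EW_l)|$ and $z=n^{1-\eta}$. On atoms and on segments shorter than $y$, $\Phi_I\le Cd^2y^2=o(z)$. For $|I|\ge\ell_0$, (4.5) gives $\Phi_I^x\le\Phi_I+Cd^2y^2$, so $\mathrm P(\Phi_I^x>z)\le n^{-\eta}$. By Lemma 4.1 a), $|\sum_l(W_l-\mathbb EW_l)|\le n^{1-3\eta/4}$ outside an event of probability $O(\rho_n)$. Finally, (3.2) and (4.4) give

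$$\big|\mathbb EW_l-|B_l|\Gamma_{ij}\big|\le Cd^2\big(\sqrt q+qn^{-c_2}\big).$$

A union bound over $i,j$ proves (4.7). ∎

## 5. Relative accuracy of the tail probabilities

For $a\in\mathbb R^{d-1}$ write $\|a\|=\|\sum a_je_j\|$, so that $\|a\|\le|a|_\infty=\max|a_j|$. Put $\varepsilon_n=d^{-\kappa/5}$.

**Lemma 5.1.** *Let $H$ be a Gaussian vector in $\mathbb R^{d-1}$ with $|\mathbb EH|_\infty\le n^{-\eta/2}$ and covariances within $n^{-\eta/2}$ of the $\Gamma_{ij}$. Then, for all real $t$,*

$$T(t+\varepsilon_n)-n^{-r}\le\mathrm P(\|H\|>t)\le T(t-\varepsilon_n)+n^{-r}.$$

**Proof:** Nonnegative definite matrices satisfy $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$ (see [1], Theorem X.1.1). So $H$ and $[Z]$ can be built from one standard normal vector in such a way that each coordinate of their difference has mean and standard deviation at most $n^{-\eta/5}$ in absolute value. Then $\|H-[Z]\|\le1/d$ with probability $1-o(n^{-r})$. By (3.1) and (3.4), $\|QZ\|\le\varepsilon_n/2$ with probability $1-o(n^{-r})$. ∎

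Let $K=\lfloor n^\eta\rfloor$ and $\delta=n^{-2\eta/5}$. Divide $\{1,\dots,n\}$ into consecutive segments $G_1,\dots,G_K$ with lengths between $n/(2K)$ and $2n/K$. Remove from the end of each $G_k$ a segment of length between $y^2$ and $2y^2$, and call the rest $J_k$. Let $Y_k$ be the vector $n^{-1/2}[V_{J_k}]$ with each coordinate clipped to $[-\delta,\delta]$, and let $Y=\sum Y_k$.

Apply Theorem 4.5 a) to the $J_k$ and to the removed segments. We obtain an event $\Omega$, with $\mathrm P(\Omega^c)=O(\rho_n)$, on which the conclusions of Theorem 4.5 b) hold, no coordinate is clipped, and

$$\big|\,\|V\|/\sqrt n-\|Y\|\,\big|\le d^{-\kappa/4}+Cn^{-19\eta/20}\le\varepsilon_n. \tag{5.1}$$

**Lemma 5.2.** *For each $t_0>0$, uniformly in $t\ge t_0$:*

*a) $\mathrm P(\|Y\|>t)=(1+o(1))T(t)+O(\rho_n)$;*

*b) $\mathrm P(\|Y\|>t,\ \mathcal E)\le n^{-c_2/2}T(t)+O(\rho_n)$.*

**Proof:** Let $f_t$ be the convolution of the indicator of $\{\|a\|>t-1/d\}$ with a product of copies of a fixed smooth density, rescaled to have support in $[-1/d,1/d]$. Then

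$$1_{\{\|a\|>t\}}\le f_t(a)\le1_{\{\|a\|>t-2/d\}},\qquad|\partial^\mu f_t|\le C_{|\mu|}d^{|\mu|} \tag{5.2}$$

for every multi-index $\mu$. The coordinates of $Y_k$ are functions of $U_{J_k}$ with Lipschitz constant $L=d\Lambda/\sqrt n$. By (4.5),

$$L^2n\,y^{2(1-r)}\le Cd^2n^{\nu/2-r+4r\eta}=O(\rho_n). \tag{5.3}$$

We use Lindeberg's replacement method twice.

*Passage to independent vectors.* Let $Y_k^*$ have the law of $Y_k$, these vectors being independent of each other and of the sample. Put $W=\sum_{i<k}Y_i+\sum_{i>k}Y_i^*$ and $m=\lceil5(r+1)/\eta\rceil$. Taylor's formula gives

$$\mathbb Ef_t(W+Y_k)-\mathbb Ef_t(W+Y_k^*)=\sum_{|\mu|<m}\frac{\mathrm{Cov}(\partial^\mu f_t(W),Y_k^\mu)}{\mu!}+O\big((d^2\delta)^m\big).$$

The remainder is $O(n^{-r-1})$. Conditioning on the $Y_i^*$ and using (2.1), we bound each covariance by $Cd^{m+1}L^2ny^{2(1-r)}$. There are at most $d^m$ terms, and $d^{2m+1}\le n^\eta$ for small $\eta$. Summing over $k$,

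$$\mathbb Ef_t(Y)=\mathbb Ef_t\Big(\sum Y_k^*\Big)+O(\rho_n). \tag{5.4}$$

*Passage to Gaussian vectors.* Let $N_k$ be Gaussian with the mean and covariance of $Y_k$, independently for different $k$ and independently of the $Y_i^*$. Put

$$H_k=\sum_{i\le k}Y_i^*+\sum_{i>k}N_i,\qquad u_0(t)=\mathrm P(\|H_0\|>t),\qquad u(t)=\max_{0\le k\le K}\mathrm P(\|H_k\|>t).$$

Expand $f_t(H_k)$ and $f_t(H_{k-1})$ to second order around $H^\circ=H_k-Y_k^*$. The polynomial parts have equal means. For the increment $X=Y_k^*$ or $X=N_k$, the remainder is at most

$$Cd^6|X|_\infty^3\,1_{\{\|H^\circ\|+|X|_\infty\ge t-2/d\}}.$$

The event $|X|_\infty>\delta\ln n$ contributes less than any power of $n$ to its mean. Off that event, the indicator can be nonzero only if $\|H_k\|>t-4/d$. Since $CKd^6\delta^3\ln^3n\le n^{-\eta/6}$, we get, for all $k$ and all real $t$,

$$|\mathbb Ef_t(H_k)-\mathbb Ef_t(H_0)|\le n^{-\eta/6}u(t-4/d)+n^{-r}. \tag{5.5}$$

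By (5.2), this implies

$$u(t)\le u_0(t-2/d)+n^{-\eta/6}u(t-4/d)+n^{-r}.$$

Iterating $\lceil6r/\eta\rceil$ times gives $u(t)\le2u_0(t-C/d)+Cn^{-r}$. Inserting this into (5.5) and using (5.4),

$$|\mathbb Ef_t(Y)-\mathbb Ef_t(H_0)|\le2n^{-\eta/6}u_0(t-C/d)+O(\rho_n). \tag{5.6}$$

*Identification of the Gaussian law.* On $\Omega\setminus\mathcal E$ we have $Y_k=n^{-1/2}[S_{J_k}]$. The complement has probability at most $n^{-c_3}$, where $c_3=\frac12\min(c_2,\beta(\gamma))$. By Hölder's inequality and Theorem 4.3, the first and second moments of these two vectors differ by at most $Cd^2n^{-c_3/10}$. Also $1-\sum|J_k|/n\le2n^{-3\eta}$ and $|\Gamma_{ij}|\le Cd^2$. With (3.2), this shows that $H_0$ satisfies the hypotheses of Lemma 5.1. Part a) now follows from (5.2), from (5.6) at $t$ and at $t+2/d$, and from Lemma 3.3.

*Proof of b).* Let $E_k$ be the set of values of $U_{G_k}$ for which a block of $G_k$ is exceptional, and put

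$$h_k=\Big(1-\frac{\mathrm{dist}(U_{G_k},E_k)}{D_{y/7}(2q)}\Big)_+ .$$

Then $\mathrm{Lip}(h_k)\le C\Lambda/y\le Cn^{2\eta}L$. By Lemma 3.2 and (4.4), $\mathbb Eh_k\le n^{-c_2}$.

Let $Y^{(k)}=Y-Y_k-Y_{k+1}$, with $Y_{K+1}=0$. It is within $2\delta$ of $Y$, and depends only on indices at distance at least $y^2$ from $G_k$. The function $f_{t-2\delta}(Y^{(k)})$ has Lipschitz constant at most $Cd^2L$. By (2.1) and (5.3),

$$\mathrm P(\|Y\|>t,\ U_{G_k}\in E_k)\le\mathbb E\,h_kf_{t-2\delta}(Y^{(k)})\le n^{-c_2}\,\mathrm P(\|Y\|>t-4\delta-2/d)+O(\rho_n).$$

Sum over $k\le K$, and use a) and Lemma 3.3. ∎

We first treat the true covariance.

**Theorem 5.3.** *Assume* (A1) *and* (A2), *and fix $\varepsilon,t_0>0$. Uniformly in $t\ge t_0$ and over all sequences satisfying* (A1),

$$\mathrm P(M_n\ge t)=(1+o(1))T(t)+O(n^{-\beta_0+\varepsilon}).$$

*Moreover, $\mathrm P(\pi_n\le\alpha)/\alpha\to1$ uniformly over these sequences and over $n^{-\beta_0+\varepsilon}\le\alpha\le1/2$.*

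**Proof:** Take $\gamma=1/4$, so that $\beta(\gamma)=\beta_0$, and take $\eta$ with $C_0\eta<\varepsilon/2$. No block is exceptional, so $V=S_n$. By (5.1), Lemma 5.2 a) and Lemma 3.3, the formula holds with error $O(n^{-\beta_0+\varepsilon/2})$. For the second claim, apply it at the point $t>1/8$ where $T(t)=\alpha$. ∎

The next theorem is the main result of the article.

**Theorem 5.4.** *Assume* (A1) *and* (A2), *and let $0<\gamma<1$ and $0<\varepsilon<\beta(\gamma)$. Uniformly over all sequences satisfying* (A1),

$$\sup_{n^{-\beta(\gamma)+\varepsilon}\le\alpha\le1/2}\left|\frac{\mathrm P(\widehat\pi_n\le\alpha)}\alpha-1\right|\longrightarrow0 .$$

**Proof:** Choose $\eta$ with $C_0\eta<\varepsilon/2$. Then all terms $O(\rho_n)$, including $\mathrm P(\Omega^c)$, are $o(\alpha)$. Put

$$\widetilde Z=n^{-1/2}\sum g_lV_l,\qquad Z^\circ=n^{-1/2}\sum g_lS_{B_l}.$$

We have

$$Z^\circ-\widehat Z_n=\Big(\sum_lg_l\frac{|B_l|}n\Big)\frac{S_n}{\sqrt n}, \tag{5.7}$$

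and the scalar factor has variance at most $2q/n$.

*No exceptional block.* On $\Omega\setminus\mathcal E$ we have $Z^\circ=\widetilde Z$ and $|M_n-\|Y\||\le\varepsilon_n$. In particular $M_n\le K\delta+1\le n^\eta$. Apply Lemma 5.1 to $[\widetilde Z]$, using (4.7). Apply Lemma 3.4 to $Q\widetilde Z$, using (4.6). Together with (5.7), this gives, for all $t$,

$$T(t+2\varepsilon_n)-2n^{-r}\le\widehat T_n(t)\le T(t-2\varepsilon_n)+2n^{-r}.$$

Define $t_\pm>1/8$ by $T(t_\pm)=\alpha\mp2n^{-r}$. On $\Omega\setminus\mathcal E$,

$$\|Y\|>t_++3\varepsilon_n\ \Longrightarrow\ \widehat\pi_n\le\alpha\ \Longrightarrow\ \|Y\|>t_--4\varepsilon_n .$$

Both parts of Lemma 5.2, with Lemma 3.3, now give

$$\mathrm P(\widehat\pi_n\le\alpha,\ \Omega\setminus\mathcal E)=(1+o(1))\alpha. \tag{5.8}$$

*Some exceptional block.* It remains to prove that $\mathrm P(\widehat\pi_n\le\alpha,\ \Omega\cap\mathcal E)=o(\alpha)$. If $\alpha\ge n^{-c_2/2}$, this follows from (4.4). So assume $\alpha<n^{-c_2/2}$, and define $z_\alpha$ by $\mathrm P(|g_1|\ge z_\alpha)=\alpha$. Then $z_\alpha\sim\sqrt{2\ln(1/\alpha)}\asymp\sqrt{\ln n}$.

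Work on $\Omega$, and let $s=\sigma(Z^\circ)$, computed given the sample. As $0\le\chi_l\le1$, we have $s\ge\sigma(\widetilde Z)$. By (4.6) and (3.4), both $\sigma(Q\widetilde Z)$ and $\sigma(QZ)$ are $o(1)$. By (4.7), $|\sigma(\Pi\widetilde Z)^2-\sigma(\Pi Z)^2|\le d^2n^{-\eta/2}$. Therefore

$$s\ge\sigma(Z)-o(1). \tag{5.9}$$

Also $s\ge\|S_{B_l}\|/\sqrt n$ for every $l$. Since $S_n-V=\sum(1-\chi_l)S_{B_l}$ has at most $k_0$ nonzero terms,

$$M_n\le\|Y\|+\varepsilon_n+k_0s. \tag{5.10}$$

Suppose now that $\widehat\pi_n\le\alpha$. Comparing $\|\widehat Z_n\|$ with its linear functionals gives $M_n\ge z_\alpha\sigma(\widehat Z_n)$. By (5.7), $\sigma(\widehat Z_n)\ge s-M_n\sqrt{2q/n}$. Hence $M_n\ge(1-o(1))z_\alpha s$. Combining this with (5.10), and then with (5.9), we obtain

$$\|Y\|>t_\alpha,\qquad t_\alpha=(1-o(1))\,\sigma(Z)\sqrt{2\ln(1/\alpha)},$$

where $t_\alpha$ is not random. So a rejection requires a large deviation of the truncated sum, however large the exceptional blocks are.

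By (3.1), $T(t_\alpha)\le\alpha^{1-o(1)}=\alpha n^{o(1)}$. Lemma 5.2 b) gives

$$\mathrm P(\widehat\pi_n\le\alpha,\ \Omega\cap\mathcal E)\le n^{-c_2/2+o(1)}\alpha+O(\rho_n)=o(\alpha).$$

With (5.8), this completes the proof. ∎

**Corollary 5.5.** *For each $p$ there is a sequence $\gamma_n\to1$, not depending on $r$ or $A$, with the following property. If $q=\lfloor n^{\gamma_n}\rfloor$ and* (A2) *holds, then $\mathrm P(\widehat\pi_n\le\alpha)/\alpha\to1$, uniformly over* (A1) *and over $n^{-\beta_1+\varepsilon}\le\alpha\le1/2$, for every $\varepsilon>0$.*

**Proof:** Enumerate the pairs $(r,A)$ with $r$ rational and admissible in (A2), and $A$ a positive integer. Choose an increasing sequence $n_j$ such that, for $n\ge n_j$, the error in Theorem 5.4 with $\gamma=j/(j+1)$ and $\varepsilon=\beta(\gamma)/(j+1)$ is at most $1/j$ for the first $j$ pairs. Put $\gamma_n=j/(j+1)$ for $n_j\le n<n_{j+1}$. The claim follows because $\beta(\gamma)\to\beta_1$ as $\gamma\to1$, $\beta_1$ is continuous in $r$, and the class (A1) grows as $r$ decreases or $A$ increases. ∎

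## 6. Optimality of the ranges

The results of this section rest on one construction. For $j$ in a finite or countable set, take integers $L_j\ge1$, widths $w_j\in(0,1/2]$ and positive weights $\omega_j$ such that

$$\sum\omega_j\le\tfrac12,\qquad s_j:=AL_j^{-r-1}w_j^{-4}\le1 .$$

Let $\xi_i^j$, $i\in\mathbb Z$, be Bernoulli variables with parameter $s_j$, and let $\vartheta_i$ be uniform on $[0,1]$, all independent. Put

$$R_i^j=\max(\xi^j_{i-L_j+1},\dots,\xi_i^j),\qquad \overline R_i^j=R_i^j-\mathbb ER_i^j,\qquad \Delta_j(t)=(w_j-|t-\tfrac12|)_+,$$

$$F_i(t)=t-\sum_j\omega_j\overline R_i^j\Delta_j(t),\qquad U_i=F_i^{-1}(\vartheta_i).$$

Each $F_i$ is a distribution function with density in $[1/2,3/2]$, and $\mathbb EF_i(t)=t$. So the sequence is stationary with uniform marginals. Each $U_i$ is a nondecreasing function of the independent variables $\xi$ and $\vartheta$, so the sequence is associated [9]. (For infinitely many $j$, pass to the limit from finite sums.) Since $\int\Delta_j=w_j^2$ and $\mathbb ER_i^j\le L_js_j$,

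$$\mathrm{Cov}(U_1,U_{k+1})=\sum_j\omega_j^2w_j^4\,\mathrm{Cov}(R_1^j,R_{k+1}^j)\le\sum_{j:L_j>k}\omega_j^2AL_j^{-r}\le Ak^{-r}.$$

Thus (A1) holds. Note also that $\|\Delta_j\|\asymp w_j^{4/\nu}$.

We shall use the following standard consequence of symmetrization and Doob's inequality. For independent variables $X_i$ with distribution functions $G_i$,

$$\mathbb E\sup_t\Big|\sum_{i\in I}\big(1_{\{X_i\le t\}}-G_i(t)\big)\Big|^2\le C|I|. \tag{6.1}$$

**Theorem 6.1.** *Assume* (A2), *and let $0<\gamma<1$ and $\varepsilon>0$. There are $a>0$ and a sequence satisfying* (A1), *not depending on $n$, such that*

$$\mathrm P\big(\widehat\pi_n\le\exp(-n^{a/2})\big)\ge n^{-\beta(\gamma)-\varepsilon}\quad\text{for all large }n.$$

*The same statement holds with $\pi_n$ and $\beta_0$ in place of $\widehat\pi_n$ and $\beta(\gamma)$. In particular, the exponents in Theorems 5.3 and 5.4 cannot be increased.*

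**Proof:** Choose $\theta\in(\gamma\vee\frac12,1)$ with $b(\theta)<\beta(\gamma)+\varepsilon/2$. Then choose $a>0$ with $2a<\theta-(\gamma\vee\frac12)$ and $a\nu<\varepsilon/2$. Use the construction with $j\ge j_0$, for a large $j_0$, and

$$\omega_j=j^{-2},\qquad L_j=\lfloor2^{j\theta}\rfloor,\qquad L_jw_j^{4/\nu}=2^{j(1/2+a)} .$$

Given $n$, fix $j$ with $2^j\le n<2^{j+1}$. Then $ns_j\asymp n^{-b(\theta)-a\nu}\to0$.

Let $E$ be the event that exactly one of $\xi^j_{2-L_j},\dots,\xi_n^j$ equals one, and that its index lies in $[1,n-L_j]$. Then $\mathrm P(E)\sim ns_j$. On $E$ we have $\sum_{i\le n}\overline R_i^j\sim L_j$ and $\sum_{i\le n}|\overline R_i^j|\le2L_j$.

Write $S_I=S_I^{(1)}+S_I^{(2)}+S_I^{(3)}$, where

$$S_I^{(1)}=-\omega_j\Delta_j\sum_{i\in I}\overline R_i^j,\qquad S_I^{(2)}=\mathbb E\big(S_I\mid\xi^{j'},\ j'\ne j\big),\qquad S_I^{(3)}(t)=\sum_{i\in I}\big(1_{\{U_i\le t\}}-F_i(t)\big).$$

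On $E$,

$$\|S_n^{(1)}\|\asymp\frac{n^{1/2+a}}{\ln^2n},\qquad\sum_l\|S_{B_l}^{(1)}\|^2\le4qL_j\|\Delta_j\|^2\le Cn^{1+2a+\gamma-\theta}=o(n).$$

The term $S_I^{(2)}$ is independent of $E$. By Jensen's inequality and Theorem 4.3, $\mathbb E\|S_I^{(2)}\|^2\le C|I|n^{a/2}$. The term $S_I^{(3)}$ satisfies (6.1) conditionally on all the $\xi$. So, given $E$, with conditional probability tending to one,

$$M_n\asymp\frac{n^a}{\ln^2n},\qquad\frac1n\sum_l\|\overline S_l\|^2\le\frac2n\sum_l\|S_{B_l}\|^2+\frac{4q}nM_n^2\le Cn^a .$$

Lemma 3.4 then gives $\widehat\pi_n\le\exp(-n^{a/2})$, which proves the first claim. On the same event (3.1) gives $\pi_n\le\exp(-n^{a/2})$, so the second claim follows by taking $\gamma=1/2$. ∎

We now show that $\beta_1$ limits every procedure. For $0<a<1/2$, let $\mathcal G_n(a)$ be the set of distribution functions $G$ on $[0,1]$ with density in $[1/2,3/2]$ and $\|G-\mathrm{id}\|\ge n^{-1/2+a}$.

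**Theorem 6.2.** *Assume* (A2), *and let $0<a<1/2$.*

*a) Consider any test based on $n$ observations, possibly randomized, with power at least $1/2$ against independent samples from every $G\in\mathcal G_n(a)$. For large $n$, there is a sequence satisfying* (A1), *which may depend on $n$, under which the test rejects with probability at least $cn^{-\beta_1-a\nu}$, for a constant $c>0$.*

*b) For any block lengths and any $v>0$, the test that rejects when $\widehat\pi_n\le n^{-v}$ has power tending to one, uniformly over these alternatives.*

**Proof:** For a), use the construction with a single index, $\omega=1/2$, $L=2n$ and $w^{4/\nu}=Cn^{-1/2+a}$, with $C$ large. Then $ns\asymp n^{-\beta_1-a\nu}\to0$. With probability of this order, $\xi_i=1$ for some $i\in[1-n,1]$, and then $R_1=\dots=R_n=1$. Given this event, the observations are independent with distribution function $\mathrm{id}-\frac12(1-\mathbb ER_1)\Delta$, which lies in $\mathcal G_n(a)$. So the test rejects with conditional probability at least $1/2$.

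For b), note that $\overline S_l$ does not change if the centering $t$ is replaced by $G(t)$. By (6.1), uniformly in $G$, we have $n^{-1}\sum\|\overline S_l\|^2=O_{\mathrm P}(1)$ and $M_n\ge n^a-O_{\mathrm P}(1)$. Now apply Lemma 3.4. ∎

Thus a test whose size over (A1) is $O(n^{-v})$, with $v>\beta_1$, must miss some alternatives in $\mathcal G_n(a)$ for every small $a>0$. The test of Corollary 5.5 detects them all, and has asymptotically exact size $n^{-v}$ for every $0<v<\beta_1$. Our results do not decide what happens exactly at the critical exponents.

## 7. The eigenvalues and the Cramér–von Mises statistic

Let $p=2$, so that $\nu=8/3$. Let $\lambda_i$ be the eigenvalues of the integral operator with kernel $\Gamma$. The nonzero eigenvalues $\widehat\lambda_i$ of the operator with kernel $\widehat\Gamma_n$ are those of the $N\times N$ matrix with entries $n^{-1}\int\overline S_l\overline S_{l'}$. By the Karhunen–Loève expansion,

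$$\pi_n=\mathrm P^*\Big(\sum\lambda_ig_i^2\ge M_n^2\Big),\qquad\widehat\pi_n=\mathrm P^*\Big(\sum\widehat\lambda_ig_i^2\ge M_n^2\Big).$$

If the covariances decrease geometrically, as in the examples of [12], then (A1) holds for every $r$, with a suitable $A$. Both p-values are then accurate at every polynomially small level, for any $\gamma\in(0,1)$. Under polynomial decrease they can behave very differently.

**Corollary 7.1.** *Let $p=2$, $r>5/3$, $1/2<\gamma<1$, $0<\alpha<1$, and*

$$\frac{r-1}2<v<\frac13+\Big(r-\frac53\Big)\gamma .$$

*Suppose that $m_n=\lfloor n^v\rfloor$ independent samples of size $n$, each from a sequence satisfying* (A1), *are tested for uniformity at the Bonferroni level $\alpha/m_n$.*

*a) With the estimated eigenvalues, the probability of at least one false rejection tends to $1-e^{-\alpha}$.*

*b) There is a law satisfying* (A1) *such that, if all the samples follow it and its true eigenvalues are used, this probability tends to one.*

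**Proof:** The condition on $v$ reads $\beta_0<v<\beta(\gamma)$. By Theorem 5.4, each test in a) rejects with probability $(1+o(1))\alpha/m_n$, uniformly over the samples. For b), take the sequence given by Theorem 6.1 for $\pi_n$, with $\varepsilon<v-\beta_0$. Each test then rejects with probability at least $n^{-\beta_0-\varepsilon}$, and $m_nn^{-\beta_0-\varepsilon}\to\infty$. ∎
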